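# THE COST OF LEARNING BOUNDED CNF EXPRESSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Valiant showed that k-CNF expressions in t variables can be learnt from positive examples alone, with no false positives and error at most 1/h. We determine how many examples this takes, including the leading constant. Suppose that each example determines at most r variables, and let $N=\binom{\min(t,r+k)}{k}$. If $k=o(r)$, $h\ge3$ and $\log h=o(N)$, then $(1+o(1))hN/e$ examples are necessary and sufficient. The lower bound holds even when $o(N)$ calls of arbitrary yes/no oracles are allowed. We also reduce the exponent of the runtime for every fixed $k\ge2$. For even k the usual $ht^{2k}$ steps become $hr^{1.63k}$, up to logarithmic factors.

## 1. INTRODUCTION

Once a class of concepts is known to be learnable, it is natural to ask what the learning costs. A learner spends examples and it spends computation. One would like to know how much of each is needed, and which features of the problem the amounts depend on.

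The first theorem of the subject is Theorem A of Valiant [21]. It concerns conjunctive normal form expressions in t variables with at most k literals in each clause. It says that these can be learnt from $O(h((2t)^{k+1}+\log h))$ positive examples, drawn from any distribution. The expression deduced accepts no negative instance, and rejects at most a fraction $1/h$ of the positive ones. The procedure eliminates every clause that some example fails to satisfy.

Valiant's examples may leave variables undetermined. He argued that the cost of learning ought to reflect the variables that examples mention, since the total stock of variables may be vast. We therefore let r bound the number of variables determined in any one example. Different examples may determine different variables. Taking $r=t$ imposes no restriction and gives exactly the setting of his theorem. Throughout the paper

$$N=\binom{\min(t,\,r+k)}{k}.$$

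We establish the following three facts. In the first two we assume that $k=o(r)$, $h\ge3$ and $\log h=o(N)$.

(A) Elimination needs only $(1+o(1))hN/e$ examples, where $e=2.718\ldots$.

(B) Every procedure needs $(1-o(1))hN/e$ examples, whatever its runtime and form of output, even if it may ask $o(N)$ arbitrary yes/no questions.

(C) For fixed $k\ge2$ the deduction can be made from the same examples in $hr^{2k-0.74\lfloor k/2\rfloor}$ steps, up to a factor polynomial in $\log(ht)$.

The difficulty in (A) is that the candidate clauses far outnumber N. There are $2^kN$ of them when $r=t$, and arbitrarily many more when t is large compared with r. We show that after a short initial period all but a negligible part of the error is due to about N clauses. The proof adds a few literals to each example so that it singles out one clause, and then applies a theorem of extremal set theory. For (C) we encode each example as a polynomial of degree at most r. All the examples can then be tested against all the relevant clauses by matrix products whose dimensions do not involve t.

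Earlier work settles the order of magnitude of the number of examples. For fixed k and $r=t$ it is $h(t^k+\log h)$, the lower bound being due to Ehrenfeucht, Haussler, Kearns and Valiant [6]. Elimination is an instance of the closure algorithm for classes closed under intersection [16]. If the class has VC dimension d, that algorithm has expected error at most about $d/m$ after m examples [13], and $O(h(d+\log h))$ examples suffice [5]. Here $d\ge N$, so these results cannot give a count below about $hN$. For general classes the constant in $d/m$ cannot be improved [15]. Charging each clause separately, as in the missing mass problem [1], gives expected error $2^k\binom tk/(em)$. That calculation is sharp when there are only about N candidate clauses, as for monotone expressions with $r=t$, but for general k-CNF with $k\ge2$ it is worse than $N/m$. Independence of t, with a mistake bound of order $r^k$, goes back to Blum's infinite attribute model [3]. Hanneke, Mehrotra, Velegkas and Zampetakis [12] have recently characterized learning from positive examples and membership queries without false positives, up to polynomial factors.

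As for runtime, the direct implementation of elimination spends order $t^k$ steps on each example. Blum's branching method, and the related algorithms for representative families [9], do not bring this below order $r^k$. We know of no earlier bound with a smaller exponent. Our gain over previous work is thus polynomial in the runtime, and a factor of e in the number of examples. By (B), no further constant factor can be gained in the latter.

## 2. A LEARNING PROTOCOL WITH SHORT EXAMPLES

The variables are $p_1,\ldots,p_t$, and $1\le k,r\le t$. A *vector* gives each variable the value 0, 1 or "undetermined". It is *total* if it determines every variable. We identify a vector v with the set of literals that it makes true, so $|v|$ is the number of variables it determines. We write $v\Rightarrow f$ if every total extension of v satisfies f.

A *clause* is a sum of literals on distinct variables, and it too is identified with its set of literals. A vector *misses* a clause if the two sets are disjoint, and *meets* it otherwise. A vector that misses a clause has a total extension that falsifies the clause. Hence, if g is a product of clauses, $v\Rightarrow g$ holds exactly when v meets every clause of g.

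A clause is *full* if it has exactly k literals. A shorter clause is equivalent to the product of the full clauses that contain it. Every k-CNF expression is therefore equivalent to a product of full clauses.

Let f be the k-CNF expression to be learnt. Each call of the routine EXAMPLES returns, as a list of literals, an independent vector from an unknown distribution D. The only assumption is that every v in the support of D satisfies $v\Rightarrow f$ and $|v|\le r$. Valiant's second routine, ORACLE(v), reports whether $v\Rightarrow f$. Our procedures use it only in Theorem A′.

## 3. LEARNABILITY

Let $h>1$. A program is *acceptable* if

(i) it accepts only vectors v with $v\Rightarrow f$, and

(ii) the vectors that it does not accept have total probability at most $1/h$ under D.

Valiant's definition asks for an acceptable program with probability at least $1-1/h$. We shall carry a separate failure probability $\delta\in(0,1)$, so that his requirement is the case $\delta=1/h$.

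Given examples $v_1,v_2,\ldots$, let $G_i$ be the set of full clauses met by all of $v_1,\ldots,v_i$, and let $g_i$ be their product. Elimination computes $G_m$ by starting with the set G of all full clauses and executing the following block m times.

```
begin v := EXAMPLES;
      remove from G every clause that v misses
end
```

A full clause implied by f is never removed. Hence $g_i\Rightarrow f$, and (i) always holds. The quantity in (ii) is

$$X_i=D\{v: v\text{ misses some clause of }G_i\},$$

and it never increases with i.

## 4. THREE COMBINATORIAL BOUNDS

The facts in this section do not depend on the learning problem. The first is the skew form of Bollobás's theorem on pairs of sets, due to Frankl [10]. We include a proof, in the manner of Blokhuis [2], because the same polynomials are used in Section 7.

PROPOSITION 1: *Let $v_1,\ldots,v_s$ be sets of size at most r, and let $c_1,\ldots,c_s$ be sets of size k. Suppose that $v_i\cap c_i=\emptyset$ for all i, and that $v_i\cap c_j\ne\emptyset$ whenever $i<j$. Then $s\le\binom{r+k}{k}$.*

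Proof. Regard the elements as distinct real numbers and put

$$a_i(z)=\prod_{x\in v_i}(z-x),\qquad R_i(z_1,\ldots,z_k)=a_i(z_1)\cdots a_i(z_k).$$

The value $R_i(c_j)$ is zero exactly when $v_i$ meets $c_j$. These values form a triangular matrix with nonzero diagonal, so the $R_i$ are linearly independent. Each is symmetric and has degree at most r in every variable. The space of such polynomials has dimension $\binom{r+k}{k}$. □

The second is a standard variant of the bound on Bernoulli trials in [21].

PROPOSITION 2: *In a sequence of trials let $x_i$ be the probability, given everything up to trial i, that trial $i+1$ succeeds. Suppose that there can never be more than S successes. Then the probability that $x_0,\ldots,x_{m-1}$ all exceed x is at most $e^{S-mx/2}$.*

Proof. Let $Z_i$ count the successes in the first i trials. Since $1-(1-e^{-1})x_i\le e^{-x_i/2}$, induction on i shows that $\exp(\frac12\sum_{j<i}x_j-Z_i)$ has expectation at most 1. On the event in question its value at $i=m$ is at least $e^{mx/2-S}$. Markov's inequality gives the result. □

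The third bounds the missing mass when the events may overlap.

PROPOSITION 3: *Let $E_1,\ldots,E_n$ be subsets of a finite probability space, with probabilities $q_1,\ldots,q_n$, such that no point lies in more than J of them. Draw m independent points, and let Y be the sum of $q_i$ over the sets $E_i$ that contain none of these points. Then for $0<\varepsilon<1$ and $\ell>0$,*

$$\Pr\left[Y>\frac{n}{e(1-\varepsilon)m}+\frac{J\ell}{\varepsilon m}\right]\le2e^{-\ell}.$$

Proof. We use two known inequalities.

(a) A Poisson variable with integer mean m is at most m with probability at least 1/2 (Teicher [20]).

(b) Let $F_1,\ldots,F_n$ be nonnegative functions of independent random variables, where each variable is an argument of at most J of the functions. Then $\mathbf E\prod F_i\le\prod(\mathbf EF_i^J)^{1/J}$ (Finner [8]).

Drawing fewer points cannot decrease Y. By (a) it therefore suffices to prove the bound $e^{-\ell}$ when the number of draws is Poisson with mean m. The numbers of times that the different points are drawn are then independent.

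Write $Y=\sum Y_i$, where $Y_i=q_i$ if $E_i$ receives no point and $Y_i=0$ otherwise. Put $\lambda=\varepsilon m$. Using $e^x-1\le xe^x$ and $xe^{-x}\le1/e$ we obtain

$$\mathbf Ee^{\lambda Y_i}=1+e^{-mq_i}(e^{\lambda q_i}-1)\le1+\lambda q_ie^{-(m-\lambda)q_i}\le\exp\frac{\lambda}{e(m-\lambda)}.$$

Applying (b) to $F_i=e^{\lambda Y_i/J}$ gives

$$\mathbf Ee^{\lambda Y/J}\le\exp\frac{n\lambda}{Je(m-\lambda)}.$$

By Markov's inequality, Y exceeds $n/(e(m-\lambda))+J\ell/\lambda$ with probability at most $e^{-\ell}$. □

As a first application, pair each example that removes a clause with one of the clauses it removes. These pairs satisfy Proposition 1, so there are at most $\binom{r+k}{k}$ of them. By Proposition 2, for all k, r and t, the expression $g_m$ is acceptable with probability at least $1-\delta$ once

$$m\ge2h\left(\binom{r+k}{k}+\ln\frac1\delta\right).\tag{1}$$

## 5. BOUNDED CNF EXPRESSIONS

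The argument for (1) only counts the examples that change G. There can be as many as N of these, so that argument cannot give fewer than about $hN$ examples. To go further we distinguish examples that remove many clauses from those that remove few.

THEOREM A: *Let $0<\varepsilon\le1/20$ and $r\ge k/\varepsilon^3$. For every k-CNF expression f and every distribution D, the expression $g_m$ is acceptable with probability at least $1-\delta$ provided that*

$$m\ge(1+15\varepsilon)\frac{hN}{e}+\frac{2h}{\varepsilon^3}\ln\frac3\delta.$$

Proof. Put $J=\lceil\varepsilon^{-2}\rceil$ and $\ell=\ln(3/\delta)$. For each set G of full clauses we shall divide the support of D into vectors that are *heavy* for G and vectors that are *light* for G. The division will have three properties.

(P1) In any sequence of examples, $v_i$ is heavy for $G_{i-1}$ for at most $2\varepsilon^2N$ values of i.

(P2) A light vector misses fewer than J clauses of G.

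(P3) At most $e^\varepsilon N$ clauses of G are missed by some light vector.

Claim 1: Such a division exists if $t\ge r+k$.

Proof. Here $N=\binom{r+k}{k}$. Call a vector heavy if it misses at least J clauses of G. Then (P2) holds. Since $k(J-1)/r\le\varepsilon$, we have

$$\binom{r+J-1+k}{k}=N\prod_{i=1}^k\left(1+\frac{J-1}{r+i}\right)\le e^\varepsilon N.\tag{2}$$

Suppose that v misses every member of a set C of at most J full clauses, and let $c\in C$. For each other $c'\in C$ choose a literal of $c'\setminus c$. This is possible because the clauses are distinct and have equal size. Let $v[C,c]$ be v together with the chosen literals. This set has at most $r+J-1$ elements, is disjoint from c, and meets every other member of C. It may contain complementary literals, which does not matter in Proposition 1.

To prove (P3), choose for each clause c counted there a light vector v that misses it. Let C be the set of all clauses of G missed by v. Then $v[C,c]$ is disjoint from c and meets every other clause of G. Proposition 1 and (2) bound the number of these clauses by $e^\varepsilon N$.

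To prove (P1), choose for each heavy $v_i$ a set $C_i$ of exactly J clauses of $G_{i-1}$ that it misses. List all the pairs $(v_i[C_i,c],c)$ with $c\in C_i$, in order of increasing i. The set in each pair meets the clause of every later pair. For a pair with the same i this holds by construction. For a pair with a larger index it holds because that clause belongs to $G_i$ and so meets $v_i$. The list therefore has at most $e^\varepsilon N$ entries. Each heavy example contributes J of them, so there are at most $e^\varepsilon N/J\le2\varepsilon^2N$ heavy examples. □

Claim 2: Such a division exists if $t<r+k$.

Proof. Here $N=\binom tk$. Call a clause of G *lone* if no other clause of G has the same set of variables. Call a vector heavy if it misses at least J lone clauses, or if it misses a clause of G that is not lone. Then (P2) holds. So does (P3), because there are at most N lone clauses.

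A set of k variables loses its last clause at most once. Hence at most $N/J$ examples are heavy for the first reason.

For the second reason we use a cancellation that appears in Chen, Jansen and Pieterse [4]. Suppose that $v_i$ misses $c\in G_{i-1}$, and that $c'\in G_{i-1}$ is another clause on the same variables. Let $\chi_c$ be the real multilinear polynomial that equals 1 on the total vectors falsifying c and 0 on the others. The polynomials $\chi_c$ and $\chi_{c'}$ have the same single monomial of degree k, each with coefficient $\pm1$. For one choice of sign, therefore, $Q_i=\chi_c\pm\chi_{c'}$ has degree less than k.

Let $w_i$ be a total extension of $v_i$ that falsifies c. It cannot also falsify $c'$, so $Q_i(w_i)=1$. For an earlier index j of the same kind, $v_j$ meets both c and $c'$, so $Q_i(w_j)=0$. Thus the $Q_i$ are linearly independent, and their number is at most

$$\sum_{j<k}\binom tj\le\frac{k}{t-2k+1}\,N\le\varepsilon^2N.$$

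The first inequality sums a geometric series of ratio $k/(t-k+1)$. The second uses $t\ge r\ge k/\varepsilon^3$. Since also $N/J\le\varepsilon^2N$, property (P1) follows. □

We now divide the run into two stages. This division is only for the analysis. Put

$$m_1=\left\lceil4\varepsilon hN+\frac{2h\ell}{\varepsilon}\right\rceil,\qquad m_2=\left\lceil\frac{h}{1-\varepsilon}\left(\frac{e^\varepsilon N}{e(1-\varepsilon)}+\frac{J\ell}{\varepsilon}\right)\right\rceil.$$

Let $\tau$ be the first i for which the vectors heavy for $G_i$ have total probability at most $\varepsilon/h$. By (P1) and Proposition 2,

$$\Pr[\tau\ge m_1]\le\exp\left(2\varepsilon^2N-\frac{\varepsilon m_1}{2h}\right)\le e^{-\ell}.$$

Condition on a value $\tau<m_1$ and on the examples up to that time. Because $\tau$ is a stopping time, the later examples are still independent with distribution D. For $c\in G_\tau$ let $E_c$ be the set of vectors that are light for $G_\tau$ and miss c. By (P3) at most $e^\varepsilon N$ of these sets are nonempty. By (P2) no vector lies in more than J of them.

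Suppose that a vector light for $G_\tau$ misses a clause $c\in G_{\tau+m_2}$. Then it lies in $E_c$, and none of the $m_2$ examples following time $\tau$ lies in $E_c$. Proposition 3 bounds the total probability of such vectors. Adding the heavy vectors we find that, except with probability $2e^{-\ell}$,

$$X_{\tau+m_2}\le\frac\varepsilon h+\frac{e^\varepsilon N}{e(1-\varepsilon)m_2}+\frac{J\ell}{\varepsilon m_2}\le\frac1h.$$

The total probability of failure is at most $3e^{-\ell}=\delta$.

Finally, for $\varepsilon\le1/20$ we have $e^\varepsilon/(1-\varepsilon)^2\le1+4\varepsilon$ and $2/\varepsilon+J/(\varepsilon(1-\varepsilon))\le1.1\varepsilon^{-3}$. Since $h\ell>1$,

$$m_1+m_2\le(1+4\varepsilon+4e\varepsilon)\frac{hN}{e}+1.1\varepsilon^{-3}h\ell+2\le m.$$

Hence $X_m\le X_{\tau+m_2}$, and the theorem follows. □

Statement (A) of the introduction is obtained by taking $\delta=1/h$ and letting $\varepsilon$ tend to zero sufficiently slowly.

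If ORACLE is available then the learner can shorten the examples itself.

THEOREM A′: *Suppose that f has at most s clauses, where $1\le s\le t$, and that the examples have unrestricted size. With $O(s\log(t+1))$ calls of ORACLE for each example, the bound (1) and Theorem A hold with s in place of r.*

Proof. Given an example v, order its literals and start with $w=\emptyset$. Find by binary search the shortest prefix of v whose union with w implies f. If this prefix is empty, stop. Otherwise move its last literal into w, replace v by the rest of the prefix, and repeat.

The final w implies f, and none of its literals can be dropped. Each of them is therefore the only literal of w in some clause of f. Hence $|w|\le s$, and there are at most $s+1$ searches. The shortened examples are independent and identically distributed, so elimination may be applied to them. An expression that accepts w also accepts the example from which w came. □

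## 6. A LOWER BOUND

We now show that the constant $1/e$ is the right one for all procedures. The distribution has one common point and many rare ones, as in [6]. The expression excludes a small random set of further points, which prevents the learner from guessing.

THEOREM B: *Let $h\ge3$, $0<\varepsilon\le1/20$ and $N\ge20/\varepsilon^2$. Consider any randomized procedure that makes at most $(1-6\varepsilon)hN/e$ calls of EXAMPLES and asks at most $\varepsilon^2N/3$ yes/no questions of any kind. There are a monotone k-CNF expression f and a distribution D on vectors of size at most r for which its output is acceptable with probability at most*

$$\frac1{\varepsilon^2N}+e^{-\varepsilon^2N/8}<\frac17.$$

Proof. Let $n=\min(t,r+k)$, and let K be the set of the N full clauses made of unnegated variables from $p_1,\ldots,p_n$. For $c\in K$ let $u_c=\{p_1,\ldots,p_n\}\setminus c$. This vector has size $n-k\le r$, and c is the only member of K that it misses.

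Fix $c_0\in K$. Choose Z uniformly among the subsets of $K\setminus\{c_0\}$ of size $\lceil\varepsilon N\rceil$, and let f be the product of the clauses in Z. Then $u_c\Rightarrow f$ exactly when $c\notin Z$. Call $u_c$ *rare* if $c\notin Z\cup\{c_0\}$. There are at least $(1-2\varepsilon)N$ rare vectors. Let D give each of them probability $q=e/(hN)$, and give the remaining probability to $u_{c_0}$. This is possible because $h>e$. It suffices to bound the probability of success averaged over Z.

We may suppose that $m=\lfloor(1-6\varepsilon)hN/e\rfloor$ examples are drawn in advance. Let U count the rare vectors that do not occur among them. Since $q\le\varepsilon$ and $mq\le1-6\varepsilon$,

$$(1-q)^m\ge e^{-mq/(1-q)}\ge e^{-1+5\varepsilon}.$$

Hence

$$\mathbf EU\ge(1-2\varepsilon)(1+5\varepsilon)N/e\ge(1+2.5\varepsilon)N/e.$$

The indicators counted by U have nonpositive covariances, because $(1-2q)^m\le(1-q)^{2m}$. The variance of U is therefore at most $N/4$. By Chebyshev's inequality, $U\ge(1+\varepsilon)N/e$ except with probability at most $1/(\varepsilon^2N)$.

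An acceptable program fails to accept at most $1/(hq)=N/e$ rare vectors. Call a clause $c\in K\setminus\{c_0\}$ *unseen* if $u_c$ is not among the examples. When $U\ge(1+\varepsilon)N/e$, success therefore requires the following event:

(∗) The output accepts $u_c$ for at least $\varepsilon N/e$ unseen clauses c, and none of these clauses is in Z.

Fix the examples and the random choices of the procedure. Every Z of the prescribed size that consists of unseen clauses gives these examples the same probability. Thus Z is now uniform among such sets, and it avoids any given j unseen clauses with probability at most $(1-\varepsilon)^j$. As the answers to the questions vary, at most $2^{\varepsilon^2N/3}$ outputs are possible. The probability of (∗) is consequently at most

$$2^{\varepsilon^2N/3}\,e^{-\varepsilon^2N/e}\le e^{-\varepsilon^2N/8}.\qquad\square$$

When $r=t$ the same proof works with total vectors, obtained by setting the undetermined variables of each $u_c$ to 0. In particular, for fixed k and $h\ge3$, the number of examples needed in Valiant's theorem is asymptotic to

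$$\frac{h\,t^k}{e\,k!},$$

whether or not the examples are required to be total.

## 7. FAST DEDUCTION

The expression $g_m$ does not depend on the order of the examples, so they can be processed together. We use the following result of Le Gall [14]. Over any field, a matrix product whose three dimensions are $n,n,n^2$ can be computed in $O(n^{3.26})$ operations. By the usual symmetry of matrix multiplication the dimensions may come in any order.

Several ingredients of the procedure are familiar. Splitting a k-set into halves in order to use a matrix product is the method of Eisenbrand and Grandoni for dominating sets [7]. The branching on examples is as in Blum [3]. The random isolation of witnesses is as in Seidel [19], and the evaluation of polynomials by matrix products follows Nüsken and Ziegler [18]. The obstacle to combining them is that the clauses produced by branching may involve far more than r different literals, so that their halves index matrices that are too large. The polynomials of Proposition 1 remove this obstacle.

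THEOREM C: *Fix $k\ge2$. There is a randomized procedure that, given $\delta$ and vectors $v_1,\ldots,v_m$ of size at most r, outputs a k-CNF expression g with at most $r^k$ clauses. Always $g\Rightarrow g_m$, and with probability at least $1-\delta$ the two are equivalent. The number of steps on a random access machine is*

$$O\left((m+r^k)\;r^{\,k-0.74\lfloor k/2\rfloor}\;\log^{O(1)}(tm/\delta)\right).$$

Proof. A *witness* for a clause is an example that misses it. We shall construct a routine SEARCH that takes a list of at most $r^k$ nonempty clauses, each with at most k literals, and tries to find a witness for each. It checks every witness before reporting it, so its only possible error is to overlook one. The main procedure is the following.

```
begin g := 1;  L_1 := the one-literal clauses {x} with x in v_1;
      for j := 1 to k do
      begin SEARCH(L_j);  L_{j+1} := empty;
            for each P in L_j do
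                if no witness was found for P then g := g × P
                else if j < k then
                    for each literal x in the witness for P do
                        if the negation of x is not in P then
                            put P ∪ {x} into L_{j+1}
      end
end
```

The lists form the levels of a tree of depth at most k in which each node has at most r children. Hence $|L_j|\le r^j$. The clauses of g are leaves, so there are at most $r^k$ of them.

Claim 3: Always $g\Rightarrow g_m$. If SEARCH finds a witness for every listed clause that has one, then also $g_m\Rightarrow g$.

Proof. Let $c\in G_m$. Since c meets $v_1$, it contains a member of $L_1$. Suppose that it contains $P\in L_j$ and that a witness v is found for P. Then c meets v in a literal x outside P. Hence $j<k$, and c contains the member $P\cup\{x\}$ of $L_{j+1}$. Continuing in this way we reach a clause of g contained in c. This proves the first assertion.

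Under the hypothesis of the second assertion, each clause P of g meets every example. All the full clauses containing P then belong to $G_m$, and their product is equivalent to P. □

To construct SEARCH, take a field of size $2^b>\max(2t,m)$ with $b=O(\log(tm))$. Setting up the field, and performing an operation in it, take a number of steps polynomial in b. Represent the literals by distinct field elements, and the indices $1,\ldots,m$ by distinct field elements $\theta_1,\ldots,\theta_m$. Compute the coefficients of

$$a_i(z)=\prod_{x\in v_i}(z-x).$$

With a product tree and fast polynomial multiplication this takes $r\log^{O(1)}(r+1)$ operations for each i [11]. For field elements $w_1,\ldots,w_m$ define

$$T_w(z_1,\ldots,z_k)=\sum_{i=1}^m w_i\,a_i(z_1)\cdots a_i(z_k).$$

Claim 4: The polynomial $T_w$ can be evaluated at any $R\le r^k$ points in $O((m+r^k)r^{k-0.74\lfloor k/2\rfloor})$ field operations.

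Proof. Put $j=\lfloor k/2\rfloor$, $n=(r+1)^j$ and $n'=(r+1)^{k-j}$. Note that n divides $n'$. Let A be the $n\times m$ matrix whose i-th column lists the coefficients of $w_ia_i(z_1)\cdots a_i(z_j)$. Let B be the $m\times n'$ matrix whose i-th row lists the coefficients of $a_i(z_{j+1})\cdots a_i(z_k)$. Then $AB$ is the array of coefficients of $T_w$.

Let V be the $R\times n$ matrix that lists, for each point, the values of the n monomials in its first j coordinates. Let W be the corresponding $R\times n'$ matrix for the remaining coordinates. The required values are the inner products of the rows of $V(AB)$ with the corresponding rows of W.

Forming the four matrices and taking the inner products costs $O((m+R)n')$ operations. The product $AB$ splits into $\lceil m/n^2\rceil n'/n$ products with dimensions $n,n^2,n$. The product $V(AB)$ splits into $\lceil R/n^2\rceil n'/n$ products with dimensions $n^2,n,n$. Since $n^2=O(r^k)$, the total cost is

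$$O\big((m+r^k)\,n'\,n^{0.26}\big)=O\big((m+r^k)\,r^{k-0.74j}\big).\qquad\square$$

Regard each listed clause P as a point with k coordinates, repeating a literal if necessary. The product $a_i(z_1)\cdots a_i(z_k)$ is nonzero at P exactly when $v_i$ misses P.

One *trial* of SEARCH, with parameter s, forms a set I by taking each index independently with probability $2^{-s}$. It puts $w_i=1$ and $w'_i=\theta_i$ for $i\in I$, and $w_i=w'_i=0$ otherwise. It then evaluates $T_w$ and $T_{w'}$ at all the listed clauses. Whenever $T_w(P)\ne0$ and $T_{w'}(P)/T_w(P)$ equals some $\theta_i$, it tests directly whether $v_i$ misses P, and reports $v_i$ if so. These tests cost no more than the evaluations. If I contains the index of exactly one witness for P, then both sums reduce to that one term, and the witness is reported.

SEARCH performs $\lceil8\ln(kr^k/\delta)\rceil$ independent trials for each $s=1,\ldots,\lceil\log_2m\rceil+1$. Suppose that $y\ge1$ of the indices give witnesses for P. For one of these values of s we have $1/4<y2^{-s}\le1/2$. A trial with this s selects exactly one of the y indices with probability

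$$y2^{-s}(1-2^{-s})^{y-1}\ge y2^{-s}(1-y2^{-s})\ge1/8.$$

The probability that no witness is reported for P is therefore at most $\delta/(kr^k)$. There are k calls of SEARCH, each with fresh random choices and at most $r^k$ clauses. Hence the hypothesis of Claim 3 fails with probability at most $\delta$. The runtime follows from Claim 4. □

To learn f, draw the number of examples given by (1) or by Theorem A, and apply Theorem C. Take $\delta=1/(2h)$ in both places. The output never accepts a negative instance, and it is acceptable with probability at least $1-1/h$. For fixed $\varepsilon$ we have $m=O(h(r^k+\log h))$, so the runtime is

$$O\left(h\,r^{\,2k-0.74\lfloor k/2\rfloor}\log^{O(1)}(ht)\right).$$

For 2-CNF the exponent falls from 4 to 3.26, for 3-CNF from 6 to 5.26, and for 4-CNF from 8 to 6.52.

## 8. REMARKS

Theorems A and B show that the hardest distributions for k-CNF are, to first order, the simplest ones. Each rare example concerns a single clause, and the learner can only wait for it to appear. Negated variables, examples that remove several clauses at once, and an unlimited stock of variables beyond the first $r+k$ all affect only the lower order terms.

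Some condition relating k to r is needed for the constant $1/e$. Take $r=1$, $f=1$ and t much larger than k, so that $N=k+1$, and let the examples be single unnegated variables. Until $k+1$ different variables have been seen, $g_m$ accepts no unseen one. If one variable is common and probability slightly above $1/h$ is spread thinly over the others, then for large k elimination needs about $hk$ examples. We have not determined the constant when k and r are comparable.

The best exponent for the runtime remains open. The task of listing $G_m$ is at least as hard as finding cliques. Given a graph on t vertices, form for each k-clique Q the vector consisting of those $p_i$ for which i is not adjacent to every vertex of Q. This vector misses the clause formed from a k-clique c exactly when $Q\cup c$ is a clique of size 2k. Listing $G_m$ for at most $t^k$ examples therefore decides whether such a clique exists. For k divisible by three, an exponent below $2\omega k/3$, where $\omega$ is the exponent of matrix multiplication, would improve on the clique algorithm of Nešetřil and Poljak [17]. This observation does not constrain procedures that find some other acceptable expression, and we do not know whether those can be faster.
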